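# Fixed-T Identification of Weighted Averages and Common Parameters in Heterogeneous Permanent–Transitory Models with Finitely Many Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel models in which each unit follows its own time-homogeneous process, driven by a known number $K$ of latent states. The leading case is a nonlinear permanent–transitory model of income. Its permanent levels, transition matrix, shock distributions and initial condition vary across units with an unrestricted joint distribution. We construct bounded statistics of a fixed number of periods that are exactly unbiased for a weight times a functional of the unit's process, for a large algebra of functionals. The weight does not depend on the initial condition. It is positive for units that satisfy a rank condition and zero for the others. With $4K^2+K$ periods, a weighted stationary distribution is point identified and estimable at the root-$N$ rate. When all units satisfy the rank condition, polynomial restrictions on the functionals, and the common parameters they define, are identified as sharply as if every unit's process were known. For bounded outcomes, between-unit heterogeneity, nonlinear persistence and transitory shocks can then each be tested without restricting the other two. For the stationary distribution, the weights cannot be dropped at any fixed panel length, and at least $2K-1$ periods are needed. The proofs use central polynomials of matrix algebras.

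## 1. Introduction

Models of income dynamics draw on three ingredients. Workers may follow different processes. A worker's persistence may depend on his position in the distribution. Observed income may also contain transitory shocks that hide a more persistent component. Each ingredient can imitate the others in a short panel, so empirical models restrict at least one of them.

Fernández-Val, Gao, Liao and Vella (2022), henceforth FGLV, combine the first two in a distribution regression with unit-specific coefficient functions. Their theory needs a long panel, $N=o(T^2)$, and observed income must be Markov. Arellano, Blundell and Bonhomme (2017) combine the last two, but restrict the differences between units. FGLV leave the combination of all three for future work.

This paper treats that combination with $T$ fixed. We assume that each unit's dynamics are time-homogeneous and pass through $K$ latent states. The unit-specific parameter is infinite dimensional. Its distribution, and its dependence on the initial state, are unrestricted.

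Our main result removes the incidental parameter bias exactly. For a functional $f$ in a large class we find a bounded statistic $Z$ of finitely many periods with

$$
\mathbb E[Z\mid \text{the unit's process},\ \text{its initial state}]=\omega f .
$$

The weight $\omega\ge 0$ depends on the unit's process only, and it is positive under a rank condition. One weight serves any finite list of functionals, including the constant one. Ratios of sample means therefore estimate convex averages of $f$.

Positivity of the weight has a consequence that involves no weights. A restriction $f=0$ holds for almost every unit satisfying the rank condition if and only if $\mathbb E[\omega f^2]=0$. Such restrictions can thus be settled in a panel of fixed length. For outcomes with finite support, we show that no other restriction on the units' processes can.

The approach has costs. The weights are dictated by the construction and can be very unequal. The statistics can be noisy, and the required length grows with $K$ and with the degree of the functional. We prove that, for the stationary distribution, some weighting and some growth with $K$ are unavoidable.

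### 1.1 Implications for labor income dynamics

FGLV study stationary distributions, mobility probabilities, the time needed to leave poverty, and the effects of income shocks. Weighted averages of such objects are identified here in the presence of transitory shocks with unknown, worker-specific distributions.

Suppose further that income is bounded and that all workers satisfy the rank condition. Then a fixed number of periods gives consistent tests of three hypotheses:

- all workers share one transition matrix;
- each worker's permanent income has a linear conditional mean;
- no worker has transitory shocks.

Each test leaves the other two ingredients free. If the transition matrix is common, it is point identified up to the labels of the states.

### 1.2 Relationship with existing literature

Browning and Carro (2010, 2014) study heterogeneous Markov chains with an observed binary state. Kasahara and Shimotsu (2009) allow finitely many types. Hu and Shum (2012) and Arellano, Blundell and Bonhomme (2017) allow continuous latent variables under injectivity conditions. We impose neither kind of condition on the distribution of types. Cheng and Toda (2026) use finite latent chains for income, without unrestricted individual parameters.

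Averages of dynamic random coefficients are generally not point identified in short panels (Chamberlain, 2022; Lee, 2025). Bonhomme (2026) surveys the responses, one of which is to look for quantities that are identified. Tang and Yu (2026) obtain point identification in a linear model using strictly exogenous covariates. We use no covariates. Determinants play a related role in the static model of Graham and Powell (2012).

Our restrictions are moment conditions free of the individual effects, as in Bonhomme (2012), Honoré and Weidner (2025) and Dano, Honoré and Weidner (2026). The difference is that the state is hidden and the individual effect is a matrix of functions. For unweighted averages, our large-$T$ result parallels Chernozhukov, Fernández-Val, Hahn and Newey (2013) and Beyhum, Dhaene, Pakel and Weidner (2026).

The algebraic tools are classical. Central polynomials, whose values on matrices are multiples of the identity, were found by Formanek (1972) and Razmyslov (1973). We use Formanek's first construction and his proof of a conjecture of Regev (Formanek, 1987). That alternating polynomials absorb traces is a standard device in this theory, going back to Razmyslov.

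Three other uses of related ideas should be mentioned. Navascués (2018) applies central polynomials to reset a quantum system with unknown dynamics. Schönhuth (2009) relates trace algebras to the equations satisfied by a single hidden Markov model. Crank and Fill (2002) use the polynomial form of stationary probabilities to sample from an observed chain. Our contribution is to turn these tools into unbiased statistics for arbitrary mixtures of latent-state processes.

### 1.3 Notation

We write $\mathbf 1$ for the vector of ones, $e_k$ for the $k$th unit vector, and $E_k=e_ke_k'$. The adjugate of a matrix is denoted by $\operatorname{adj}$, and $\Lambda$ is the logistic distribution function. A bar denotes a cross-sectional sample mean. The unit index is often dropped.

### 1.4 Outline

Section 2 sets out the model and the targets. Section 3 describes the estimators. Section 4 states the theory, and Section 5 concludes. All proofs are in the Appendix.

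## 2. The model and objects of interest

### 2.1 The model

Fix $K\ge2$ and a closed set $\mathcal Y\subset\mathbb R$ with at least $K$ points. We observe $y_{it}\in\mathcal Y$ for $i\le N$ and $t\le T$. The state $s_{it}\in\{1,\dots,K\}$ is not observed.

The *type* $A_i$ of unit $i$ is a $K\times K$ matrix of nonnegative measures on $\mathcal Y$ such that the rows of $P_i=A_i(\mathcal Y)$ sum to one. Write $A_i(y)=A_i((-\infty,y])$. The model is

$$
\Pr(y_{it}\le y,\ s_{i,t+1}=k\mid\mathcal F_{it})=A_i(y)_{s_{it},k},\tag{2.1}
$$

where $\mathcal F_{it}$ is generated by $A_i$, the states up to $t$ and the outcomes before $t$. Time-invariant covariates may be included in $\mathcal F_{i1}$. A *population* is any distribution of $(A_i,s_{i1})$.

**Example 1 (permanent–transitory, or PT, types).** Let

$$
A(y)=D(y)P,\qquad D(y)=\operatorname{diag}(F_1(y),\dots,F_K(y)),
$$

for distribution functions $F_k$. If $F_k$ has mean $\mu_k$, then $y_t=\eta_t+\varepsilon_t$ with permanent component $\eta_t=\mu_{s_t}$. The permanent component follows a saturated distribution regression with unit-specific coefficients. The distribution of $\varepsilon_t$ may depend on both the unit and the state. When the $F_k$ are point masses, this is the Markov chain with which FGLV study long-run outcomes.

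**Example 2 (continuous permanent component).** Let $\eta_{it}$ be Markov with

$$
\Pr(\eta_{i,t+1}\le y\mid\eta_{it})=\sum_{k=1}^K b_{ik}(\eta_{it})\,G_{ik}(y),
$$

where the $b_{ik}\ge0$ sum to one and the $G_{ik}$ are distribution functions. Let $y_{it}$ be drawn from any unit-specific distribution given $\eta_{it}$. Then (2.1) holds, with $s_{it}$ the mixture component from which $\eta_{it}$ is drawn.

### 2.2 Heterogeneous coefficient functions

The function $y\mapsto A_i(y)$ plays the role of the coefficient function in FGLV. Define

$$
W(A)=\det\iint \operatorname{vec}[A(c)A(c')]\,\operatorname{vec}[A(c)A(c')]'\,d\Lambda(c)\,d\Lambda(c')\ \ge 0 .\tag{2.2}
$$

A type is *regular* if $W(A)>0$. This is our rank condition. A PT type is regular exactly when $P$ is nonsingular, all its entries are positive, and $F_1,\dots,F_K$ are linearly independent. Apart from positivity, these are the usual conditions for identifying a hidden Markov model from one infinite time series (Gassiat, Cleynen and Robin, 2016).

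Let $L_h$ be the measure $\operatorname{tr}[A(dy_1)\cdots A(dy_h)]$ on $\mathcal Y^h$. A *trace polynomial* of degree at most $m$ is a finite linear combination of the constant one and of functionals

$$
u(A)=\int g\;d(L_{h_1}\otimes\cdots\otimes L_{h_r}),\qquad h_1+\dots+h_r\le m,\tag{2.3}
$$

with $g$ bounded and measurable. For instance, $\operatorname{tr}(P)\operatorname{tr}(PA(y))$ has degree at most three.

Let $\Theta$ be a class of regular types. A *feature* on $\Theta$ is a ratio $u/v$ of trace polynomials whose denominator has no zero in $\Theta$. Features are closed under sums, products, and division by features without zeros. The objects in the next two subsections are all features, by Proposition 4.1.

### 2.3 Stationary distributions and mobility

A regular type has a unique stationary vector $\pi$. Its stationary outcome distribution is $F_\infty(y)=\pi'A(y)\mathbf 1$. Given a weight $\omega\geq0$, our target is

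$$
F^\omega_\infty(y)=\frac{\mathbb E[\omega_iF_{i,\infty}(y)]}{\mathbb E[\omega_i]} .
$$

Let $y_*$ be a poverty line, and consider types with $0<F_\infty(y_*)<1$. In the stationary regime, a poor worker has income at most $y$ after $h\geq1$ periods with probability

$$
\pi'A(y_*)P^{h-1}A(y)\mathbf 1\big/F_\infty(y_*) .
$$

His expected time to leave poverty is

$$
\pi'A(y_*)[I-A(y_*)]^{-1}\mathbf 1\big/F_\infty(y_*) .\tag{2.4}
$$

### 2.4 Counterfactual distributions

Consider PT types with bounded outcomes and nonconstant $\mu=(\mu_1,\dots,\mu_K)'$. If the permanent state is set to $j$, the outcome $h$ periods later has distribution $G_j(y)=e_j'P^hD(y)\mathbf 1$. The effect of a permanent shock on this distribution, per unit of the shock, is summarized by

$$
\frac{\sum_{j,k}(\mu_j-\mu_k)[G_j(y)-G_k(y)]}{\sum_{j,k}(\mu_j-\mu_k)^2}.
$$

## 3. Estimation and Inference

### 3.1 A two-state example

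Take a PT type with $K=2$ and bounded outcomes. Let $\delta=\mu_2-\mu_1$, and let $\lambda=1-P_{12}-P_{21}$ be the persistence of the permanent component.

The conditional mean of $\Delta y_{t+1}$ given $s_t$ is the vector $(P_{12}\delta,\,-P_{21}\delta)'$. This is an eigenvector of $P$ with eigenvalue $\lambda$. Hence, from either initial state,

$$
-\mathbb E[\Delta y_2\,\Delta y_{3+h}\mid\mathcal F_1]=P_{12}P_{21}\delta^2\lambda^h,\qquad h\ge1 .
$$

Set $\omega=P_{12}P_{21}\delta^2\lambda^2$. The cases $h=2,3,4$ give $\omega$, $\omega\lambda$ and $\omega\lambda^2$. Six periods therefore identify the weighted mean of persistence, and seven identify its weighted variance. The general construction reproduces this independence from the initial state.

### 3.2 Estimation

#### 3.2.1 First stage: Unit-level statistics

Let $n=K^2$. Divide $4n$ periods into $2n$ consecutive pairs. Assign the pairs to two groups, in runs of increasing odd length:

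$$
U\ V\quad UUU\ VVV\quad\cdots\quad\underbrace{U\cdots U}_{2K-1}\ \underbrace{V\cdots V}_{2K-1}.\tag{3.1}
$$

Let $U_1,\dots,U_n$ and $V_1,\dots,V_n$ be the pairs of outcomes in the two groups, in time order. Define the kernel

$$
\chi\big((y,y'),(x,x')\big)=\Lambda(-\max\{y,x\})\,\Lambda(-\max\{y',x'\}).
$$

The basic statistic is

$$
Z[1]=\kappa^{-1}\det[\chi(U_a,V_b)]_{a,b\le n}.
$$

Here $\kappa$ is a nonzero constant that depends only on $K$. It is defined in (A.3) and cancels in ratios.

Now take $u$ as in (2.3). For $l=(l_1,\dots,l_r)\in\{1,\dots,n\}^r$, modify the layout by inserting a window of $h_j$ periods immediately before the pair $U_{l_j}$, for each $j$. Later pairs move forward in time. Windows placed before the same pair appear in increasing order of $j$. Let $Y^l_j$ be the outcomes in window $j$, and let $U^l_a,V^l_b$ be the pairs in the modified layout. Set

$$
Z[u]=\frac1{\kappa K^r}\sum_{l}g(Y_1^l,\dots,Y_r^l)\,\det[\chi(U^l_a,V^l_b)]_{a,b\le n}.\tag{3.2}
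$$

For a general trace polynomial, fix a representation and extend (3.2) linearly.

#### 3.2.2 Second stage: Functionals

The weighted average of a feature $u/v$ is estimated by $\overline{Z[uv]}\big/\overline{Z[v^2]}$.

The stationary distribution needs no squaring. Put

$$
\tau=\operatorname{tr}\operatorname{adj}(I-P),\qquad u_y=\operatorname{tr}[\operatorname{adj}(I-P)A(y)] .
$$

For regular types, $\tau>0$ and $u_y=\tau F_\infty(y)$. With $Z(y)=Z[u_y]$, the estimator is

$$
\widehat F(y)=\bar Z(y)\big/\bar Z(\infty).\tag{3.3}
$$

We set a ratio to zero if its denominator vanishes.

### 3.3 Inference

We use the cross-sectional bootstrap, as FGLV do. Draw $N$ of the functions $Z_i(\cdot)$ with replacement and recompute (3.3) to obtain $\widehat F^*$. The first stage is computed only once, and no bias correction is applied.

## 4. Identification and Asymptotic Theory

### 4.1 Assumptions

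**Assumption 4.1 (Sampling).** The units are independent and identically distributed, and (2.1) holds with a known $K$.

**Assumption 4.2 (Rank).** Almost surely $A_i\in\Theta$, a given class of regular types.

Assumption 4.1 is maintained throughout. Assumption 4.2 is used only where stated. Neither one requires stationary initial conditions or a bound on mixing times.

### 4.2 Theoretical Results

**Proposition 4.1 (Features).**

(i) *For a PT type, let $\Gamma_{jk}=\int F_jF_k\,d\Lambda$. Then*

$$
W=(\det P)^{2K}(\det\Gamma)^{2K}\prod_{j,k}P_{jk}^2 .
$$

(ii) *The function $\tau$ is a trace polynomial of degree at most $K-1$ and is positive on regular types. On these types, $\tau$ times the stationary mean of a bounded function of $h$ consecutive outcomes is a trace polynomial of degree at most $K-1+h$. The duration (2.4) is a feature on the regular types with $0<F_\infty(y_*)<1$.*

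(iii) *Let $f$ be a polynomial in the entries of $P$ and in the integrals $\int\psi\,dF_k$ of finitely many bounded functions $\psi$. If $f$ is invariant under relabeling of the states, it is a feature on the regular PT types.*

The next theorem is the main result.

**Theorem 4.1 (Exact unbiasedness).**

(i) *Let $u$ be a trace polynomial of degree at most $m$. Then $Z[u]$ is a bounded function of the first $4K^2+m$ outcomes. For every type and every initial state,*

$$
\mathbb E\big[Z[u]\mid\mathcal F_1\big]=W(A)\,u(A).
$$

(ii) *Let $f_0=1,f_1,\dots,f_J$ be features on $\Theta$. There are a finite $T_0$, a bounded weight $\omega(A)\geq0$, and bounded functions $Z_0,\dots,Z_J$ of the first $T_0$ outcomes such that*

$$
\mathbb E[Z_j\mid\mathcal F_1]=\omega(A)f_j(A)\quad\text{and}\quad\omega(A)>0\qquad\text{for }A\in\Theta .
$$

*For irregular types, the weight and all these conditional means are zero. None of $T_0$, $\omega$, $Z_j$ depends on the population.*

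Suppose that a positive fraction of the units lies in $\Theta$ and the rest are irregular. Then $\mathbb EZ_j/\mathbb EZ_0$ is a convex average of $f_j$ in which every regular unit has positive weight. The same holds conditionally on covariates in $\mathcal F_1$.

We turn to restrictions and common parameters. Consider a loss

$$
\rho(A,\beta)=\sum_{j=0}^Jd_j(\beta)f_j(A)\ \ge 0,\qquad A\in\Theta,\quad\beta\in\mathcal B,
$$

with known functions $d_j$. The hypothesis is that $\rho(A_i,\beta)=0$ almost surely. Define two sets.

- $\mathcal B^*$ contains the values of $\beta$ for which the hypothesis holds in the true population. It is what one would learn by observing every unit's type.
- $\mathcal B_T$ contains the values for which it holds in some population on $\Theta$ with the same distribution of $(y_1,\dots,y_T)$. It is the sharp identified set.

Let $\widehat M(\beta)=\sum_jd_j(\beta)\bar Z_j$.

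**Theorem 4.2 (Restrictions and common parameters).** *Let Assumption 4.2 hold. In parts (i)–(iii), let $T\ge T_0$.*

(i) *$\mathcal B_T=\mathcal B^*$.*

(ii) *Let $\mathcal B$ be a compact subset of a Euclidean space and let the $d_j$ be continuous. Let $C$ bound $|\sum_jd_j(\beta)Z_j|$. Reject the hypothesis $\mathcal B^*\ne\emptyset$ when*

$$
\min_\beta\widehat M(\beta)>C\sqrt{2\log(1/\alpha)/N}.
$$

*This test has level $\alpha$ for every $N$. Its power tends to one whenever $\mathcal B^*=\emptyset$.*

(iii) *Suppose in addition that $\mathcal B^*=\{\beta_0\}$ with $\beta_0$ interior, and that the $d_j$ are twice continuously differentiable near $\beta_0$. Suppose that no $x\ne0$ satisfies $x'\nabla^2_\beta\rho(A_i,\beta_0)x=0$ almost surely. If $\widehat\beta$ minimizes $\widehat M$, then $\sqrt N(\widehat\beta-\beta_0)$ has a centered, possibly singular, normal limit.*

(iv) *Let $\mathcal Y$ be finite. Call $H\subset\Theta$ decidable with $T$ periods if no population on $H$ has the same distribution of $(y_1,\dots,y_T)$ as a population on $\Theta$ with positive mass outside $H$. Then $H$ is decidable with some finite number of periods if and only if it is the zero set of a feature.*

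**Remark 4.1.** Take regular PT types with bounded outcomes. By Proposition 4.1(iii), Theorem 4.2 applies to each of the following losses.

| Hypothesis | Loss |
|---|---|
| No transitory shocks | $\sum_k\big(\int y^2\,dF_k-\mu_k^2\big)$ |
| $\mathbb E[\eta_{t+1}\mid\mathcal F_t]$ is affine in $\eta_t$ for each unit | $\det(X'X)$, where $X=(\mathbf 1,\mu,P\mu)$ |
| A common transition matrix $\beta$, up to labels | $\prod_S\lVert P-S\beta S'\rVert^2$ |

In the last row, $S$ ranges over permutation matrices and the norm is the Frobenius norm.

**Theorem 4.3 (Stationary distribution).** *Fix $T\ge4K^2+K$ and $\epsilon>0$, and let $\omega=W\tau$. Let $\mathbb G$ be the centered Gaussian process with the covariance function of*

$$
y\mapsto\{Z(y)-F_\infty^\omega(y)Z(\infty)\}/\mathbb E\omega .
$$

*As $N\to\infty$,*

$$
\sqrt N(\widehat F-F^\omega_\infty)\Rightarrow\mathbb G\quad\text{in }\ell^\infty(\mathbb R).
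$$

*The conditional law of $\sqrt N(\widehat F^*-\widehat F)$ converges in probability to the same limit. Both statements hold in the bounded Lipschitz metric, uniformly over populations with $\mathbb E\omega\ge\epsilon$.*

The condition $\mathbb E\omega\ge\epsilon$ admits homogeneous, partly heterogeneous and fully heterogeneous populations alike.

The next result concerns the panel length and the need for weights. Consider PT populations whose transition matrices have positive entries. Call a bounded weight $\omega(A,s_1)\ge0$ *admissible* if, for Lebesgue-almost every $P$, it is positive for all $s_1$ and all linearly independent $F_1,\dots,F_K$. Say that $T$ periods *identify* $F_\infty^\omega$ if it takes the same value in any two such populations that have $\mathbb E\omega>0$ and the same distribution of $(y_1,\dots,y_T)$.

**Theorem 4.4 (Panel length).** *In this class of populations:*

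(i) *If $T\ge K^2+4K-2$, then $T$ periods identify $F_\infty^\omega$ for some admissible weight.*

(ii) *If $T<2K-1$, they do so for no admissible weight.*

(iii) *No finite number of periods identifies the unweighted stationary distribution.*

Part (i) needs 19 periods when $K=3$, against 39 in Theorem 4.3. In exchange, its weight may vanish on a null set of regular transition matrices. Part (ii) shows that a fixed panel length requires a bound on the number of states.

Unweighted averages are recovered as the panel grows. Let $f$ be a feature with values in $[0,1]$. Take $Z_0,Z_1,\omega$ from Theorem 4.1(ii), scaled by a common constant so that $|Z_0|,|Z_1|\le1$. Compute the statistics on $b=\lfloor T/T_0\rfloor$ consecutive blocks, with values $Z_{0j},Z_{1j}$ on block $j$. Define

$$
S_\gamma=\gamma\sum_{j=1}^bZ_{1j}\prod_{l<j}(1-\gamma Z_{0l}).
$$

**Theorem 4.5 (Unweighted averages).** *Let Assumption 4.2 hold.*

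(i) *The mean $\mathbb Ef$ lies in $[\mathbb ES_1,\ \mathbb ES_1+\mathbb E(1-\omega)^b]$. Both endpoints are identified, and the length tends to zero as $T\to\infty$.*

(ii) *If $\omega\ge\gamma$ almost surely for a known $\gamma\in(0,1)$, then*

$$
\mathbb E(\bar S_\gamma-\mathbb Ef)^2\le\frac4{\gamma^2N}+(1-\gamma^2)^{2b}.
$$

Under the condition of part (ii), a panel length of order $\log N$ gives the root-$N$ rate.

## 5. Conclusion

With finitely many latent states and a rank condition, a panel of fixed length can separate heterogeneity, nonlinearity and transitory shocks. It also identifies convex averages of the long-run objects studied in the income literature.

Several questions remain open. The shortest panel for a weighted stationary distribution lies between $2K-1$ and $K^2+4K-2$, and we have not determined its order. We make no efficiency claim, and we have not examined the finite-sample precision of the statistics. Age and calendar effects fall outside the model, because the argument needs the same $A_i$ in every period.

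## Appendix A. Proof of Theorem 4.1

### A.1 Matrix products and the central polynomial

For a bounded function $\psi$, write $A[\psi]=\int\psi\,dA$. Applying (2.1) backward from the last period gives

$$
\mathbb E[\psi_1(y_1)\cdots\psi_h(y_h)\mid\mathcal F_1]=e_{s_1}'A[\psi_1]\cdots A[\psi_h]\mathbf 1.\tag{A.1}
$$

Every polynomial in the matrices $A[\psi]$ therefore corresponds to a statistic. If the value of the polynomial is a multiple of the identity, the mean of the statistic does not depend on $s_1$.

For $K\times K$ matrices $x=(x_1,\dots,x_n)$ and $z=(z_1,\dots,z_n)$, with $n=K^2$, define

$$
R(x;z)=\sum_{\sigma,\nu\in S_n}\operatorname{sgn}(\sigma\nu)\;
x_{\sigma(1)}\,z_{\nu(1)}\;x_{\sigma(2)}x_{\sigma(3)}x_{\sigma(4)}\;z_{\nu(2)}z_{\nu(3)}z_{\nu(4)}\cdots,\tag{A.2}
$$

where the factors follow the pattern (3.1). We use the following published result.

**Theorem (Formanek, 1987; see also Procesi, 2020).** *On $K\times K$ matrices over a field of characteristic zero, every value of $R$ is a scalar multiple of $I$, and $R$ is not identically zero.*

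Let $\Delta(x)=\det(\operatorname{vec}x_1,\dots,\operatorname{vec}x_n)$. The polynomial $R$ is multilinear, and it is alternating in each of two sets of $n$ arguments from an $n$-dimensional space. Hence

$$
R(x;z)=\kappa\,\Delta(x)\Delta(z)\,I\qquad\text{for a constant }\kappa\ne0.\tag{A.3}
$$

**Lemma A.1.** *Let $M_1,\dots,M_r$ be $K\times K$ matrices. For $l\in\{1,\dots,n\}^r$, set $x^l_a=\big(\prod_{j:\,l_j=a}M_j\big)x_a$, with the factors in increasing order of $j$. Then*

$$
\sum_l\Delta(x^l)=K^r\,\Delta(x)\prod_{j=1}^r\operatorname{tr}M_j .
$$

*Proof.* Left multiplication by $I+tM$, as a linear map on matrices, has determinant $\det(I+tM)^K$. Thus

$$
\Delta\big((I+tM)x_1,\dots,(I+tM)x_n\big)=\det(I+tM)^K\,\Delta(x).
$$

Differentiating at $t=0$ gives the case $r=1$. In general, $M_1$ is the leftmost factor wherever it appears. Sum over $l_1$ using the case $r=1$, and continue by induction. ∎

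### A.2 Proof of part (i)

The bound on the number of periods and the boundedness of $Z[u]$ follow from (3.2). By linearity it suffices to treat (2.3), with $r=0$ representing the constant one.

Suppose first that $g$ is a product of functions of single coordinates. Let $M_j$ be the ordered product of the matrices $A[\psi]$ for the factors of $g$ in window $j$. Then $u=\prod_j\operatorname{tr}M_j$.

Choose thresholds $c_a=(c_{a1},c_{a2})$ for $a\le n$, and put

$$
\varphi_a(y,y')=1\{y\le c_{a1},\,y'\le c_{a2}\},\qquad x_a=A(c_{a1})A(c_{a2}).
$$

Consider the statistic

$$
Z_c=K^{-r}\sum_lg(Y_1^l,\dots,Y^l_r)\,\det[\varphi_a(U^l_b)]_{a,b}\,\det[\varphi_a(V^l_b)]_{a,b}.
$$

Expand the two determinants over $\sigma,\nu\in S_n$ and apply (A.1). The term $(\sigma,\nu,l)$ gives the corresponding monomial of (A.2) with $z=x$, and with $M_j$ inserted before $x_{\sigma(l_j)}$ in the first set of arguments. For fixed $\sigma$, reindex the sum by $l_j\mapsto\sigma(l_j)$. By (A.3) and Lemma A.1,

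$$
\mathbb E[Z_c\mid\mathcal F_1]=K^{-r}\sum_le_{s_1}'R(x^l;x)\mathbf 1=\kappa\,\Delta(x)^2\,u.\tag{A.4}
$$

Now integrate all $2n$ thresholds against $\Lambda$. Andréief's identity, the integral form of the Cauchy–Binet formula, gives

$$
\int\det[\varphi_a(U_b)]\det[\varphi_a(V_b)]\,d\Lambda^{2n}=n!\,\det[\chi(U_a,V_b)],
\qquad
\int\Delta(x)^2\,d\Lambda^{2n}=n!\,W .
$$

So (A.4) becomes $\mathbb E[Z[u]\mid\mathcal F_1]=Wu$.

For fixed $(A,s_1)$, both sides of this equality are integrals of $g$ against finite signed measures. The measures agree on product functions, so they are equal. This proves the claim for every bounded measurable $g$. ∎

### A.3 Proof of part (ii)

Write $f_j=u_j/v$ with a common denominator that has no zero in $\Theta$, and with $u_0=v$. Take $\omega=Wv^2$ and $Z_j=Z[u_jv]$, and apply part (i). ∎

## Appendix B. Proof of Proposition 4.1

**Part (i).** The $(j,k)$ entry of $D(c)PD(c')$ is $P_{jk}F_j(c)F_k(c')$. Stacking by rows,

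$$
\operatorname{vec}[A(c)A(c')]=(I\otimes P')\operatorname{diag}(\operatorname{vec}P)\,[F(c)\otimes F(c')],
$$

where $F=(F_1,\dots,F_K)'$. The Gram matrix of $F(c)\otimes F(c')$ is $\Gamma\otimes\Gamma$. Taking determinants gives the formula. By right continuity, $\det\Gamma>0$ exactly when the $F_k$ are linearly independent.

**Part (ii).** If an entry of $P^2$ is zero, the same entry of $A(c)A(c')$ vanishes identically, and $W=0$. So $P$ is primitive for a regular type.

The matrix $I-P$ then has rank $K-1$. Its adjugate is annihilated by $I-P$ on both sides, so it is a multiple of $\mathbf 1\pi'$. Let $\lambda_1=1,\lambda_2,\dots,\lambda_K$ be the eigenvalues of $P$. Taking traces,

$$
\operatorname{adj}(I-P)=\tau\,\mathbf 1\pi',\qquad\tau=\prod_{k\ge2}(1-\lambda_k)>0.\tag{B.1}
$$

By the Cayley–Hamilton theorem,

$$
\operatorname{adj}(I-P)=\sum_{l=0}^{K-1}q_l(\lambda_1,\dots,\lambda_K)\,P^l,\tag{B.2}
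$$

where $q_l$ is a fixed symmetric polynomial of degree at most $K-1-l$. By Newton's identities, $q_l$ is a trace polynomial with the same bound on its degree.

By (B.1), $\tau$ times the stationary mean of $g(y_1,\dots,y_h)$ equals

$$
\int g\,\operatorname{tr}[\operatorname{adj}(I-P)A(dy_1)\cdots A(dy_h)] .
$$

Together with (B.2), this gives the stated degrees.

If $F_\infty(y_*)<1$, then $0\le A(y_*)\le P$ entrywise and $A(y_*)\ne P$. The Perron–Frobenius theorem shows that $A(y_*)$ has spectral radius below one. Hence (2.4) equals

$$
\frac{\operatorname{tr}[\operatorname{adj}(I-P)\,A(y_*)\operatorname{adj}(I-A(y_*))]}{u_{y_*}\det(I-A(y_*))}.
$$

This is a ratio of trace polynomials with a nonzero denominator.

**Part (iii).** We first work with a finite-dimensional parameter $(P,\Phi,\Psi)$. Here $P$ is stochastic, $\Phi$ is a real $K\times K$ matrix, and $\Psi$ collects the arguments $\int\psi\,dF_k$ of $f$. Let $D_a$ and $D_\psi$ be the diagonal matrices formed from the columns of $\Phi$ and $\Psi$. A *word* is a product, possibly empty, of the matrices $P$, $D_aP$ and $D_\psi P$.

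Let $\mathcal U$ be the set where $P$ has positive entries and both $P$ and $\Phi$ are invertible. Let $\mathcal R$ be the ring of ratios of polynomials in traces of words, with denominators that have no zero in $\mathcal U$. Let $\mathcal A$ be the algebra of $\mathcal R$-linear combinations of words.

Traces of elements of $\mathcal A$ lie in $\mathcal R$. If an element of $\mathcal A$ is invertible throughout $\mathcal U$, its inverse lies in $\mathcal A$, by Cayley–Hamilton and Newton's identities. In particular $P^{-1}$, $D_a$ and $D_\psi$ belong to $\mathcal A$.

*Step 1: sums over states.* The matrix $\Phi'\Phi=[\operatorname{tr}(D_aD_b)]$ has an inverse with entries in $\mathcal R$. Hence

$$
D^a=\sum_b[(\Phi'\Phi)^{-1}]_{ab}D_b\in\mathcal A .
$$

Its $k$th diagonal entry is $(\Phi^{-1})_{ak}$. Since $E_k=\sum_a(\Phi^{-1})_{ak}D_a$, for every $p\ge1$ we have

$$
\sum_kE_k^{\otimes p}=\sum_{a_1,\dots,a_p}\operatorname{tr}(D^{a_1}\cdots D^{a_p})\,D_{a_1}\otimes\cdots\otimes D_{a_p}.\tag{B.3}
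$$

Consider a sum over $k$ of an expression that is multilinear in $p$ copies of $E_k$. By (B.3), it equals an $\mathcal R$-linear combination of the same expression evaluated at matrices $D_a$.

*Step 2: entries of $P$.* By Step 1 and (B.1),

$$
\sum_kE_k\operatorname{adj}(I-P)E_k=\tau\operatorname{diag}(\pi)
$$

lies in $\mathcal A$. It is invertible on $\mathcal U$. Therefore

$$
\mathbf 1\mathbf 1'=\operatorname{adj}(I-P)\,[\tau\operatorname{diag}(\pi)]^{-1}\in\mathcal A .
$$

We can now express each argument of $f$ as a trace:

$$
P_{jk}=\operatorname{tr}(E_jPE_k\mathbf 1\mathbf 1'),\qquad\Psi_{k\psi}=\operatorname{tr}(E_kD_\psi).\tag{B.4}
$$

*Step 3: symmetrization.* The factor $1-\operatorname{tr}(E_jE_k)$ is the indicator of $j\ne k$. Since $f$ is invariant under relabeling,

$$
f=\frac1{K!}\sum_{k_1,\dots,k_K}\ \prod_{a<b}\big[1-\operatorname{tr}(E_{k_a}E_{k_b})\big]\;
f\big((P_{k_ak_b})_{a,b},(\Psi_{k_a\psi})_{a,\psi}\big).
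$$

Substitute (B.4), expand into products of traces, and apply Step 1 to each summation index. This shows that $f\in\mathcal R$. So $vf=u$ on $\mathcal U$, where $u$ and $v$ are polynomials in traces of words and $v$ has no zero in $\mathcal U$. By continuity, $vf=u$ for all $(P,\Phi,\Psi)$.

*Step 4: thresholds.* For a PT type and $c\in\mathbb R^K$, substitute $\Phi_{ka}=F_k(c_a)$ to obtain $u_c$ and $v_c$. Then

$$
f\int v_c^2\,d\Lambda^K(c)=\int u_cv_c\,d\Lambda^K(c).
$$

Both integrals are trace polynomials, by Fubini's theorem. For a regular type, linear independence of the $F_k$ gives $\det\Phi\ne0$ at some $c$. By right continuity this holds on a set of positive measure. The integral on the left is therefore positive. ∎

## Appendix C. Proofs of Theorems 4.2 and 4.3

### C.1 Proof of Theorem 4.2

(i) By Theorem 4.1,

$$
M(\beta):=\sum_jd_j(\beta)\,\mathbb EZ_j=\mathbb E[\omega(A_i)\rho(A_i,\beta)].
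$$

Since $\omega>0$ and $\rho\ge0$, the zero set of $M$ is $\mathcal B^*$. The function $M$ is determined by the distribution of the first $T_0$ outcomes. Hence $M(\beta)=0$ for each $\beta\in\mathcal B_T$, which gives $\mathcal B_T\subset\mathcal B^*$. The reverse inclusion is immediate.

(ii) If $\beta_0\in\mathcal B^*$, then $\min_\beta\widehat M(\beta)\le\widehat M(\beta_0)$. The right side is a mean of independent centered variables bounded by $C$. Hoeffding's inequality gives the level. If $\mathcal B^*$ is empty, then $\min M>0$ by compactness. Also $\widehat M\to M$ uniformly in probability, because the sum has finitely many terms. This gives the power.

(iii) Uniform convergence and uniqueness of the zero of $M$ give consistency. Almost surely $\beta_0$ minimizes $\rho(A_i,\cdot)$, so the gradient there is zero and the Hessian is positive semidefinite. Thus $\nabla M(\beta_0)=0$. The matrix

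$$
\nabla^2M(\beta_0)=\mathbb E[\omega\nabla^2_\beta\rho(A_i,\beta_0)]
$$

is positive definite by hypothesis. Expanding the first-order condition gives

$$
\sqrt N(\widehat\beta-\beta_0)=-[\nabla^2M(\beta_0)]^{-1}\sum_j\nabla d_j(\beta_0)\,\sqrt N(\bar Z_j-\mathbb EZ_j)+o_P(1),
$$

and the central limit theorem applies.

(iv) If $H=\{f=0\}$, apply the argument of part (i) to $\rho=f^2$.

Conversely, let $H$ be decidable with $T$ periods. Let $\ell(A)$ be the vector of stationary probabilities of the paths in $\mathcal Y^T$. Its entries are features. Let $f(A)$ be the squared distance from $\ell(A)$ to the linear span of $\ell(H)$. Then $f$ is a feature that vanishes on $H$.

Suppose $f(A)=0$. Then $\ell(A)=\sum_ja_j\ell(A^j)$ for finitely many $A^j\in H$, so

$$
\ell(A)+\sum_{a_j<0}|a_j|\,\ell(A^j)=\sum_{a_j>0}a_j\,\ell(A^j).
$$

The two sides have equal total mass. After normalization, they are the outcome distributions of two populations with stationary initial states. The second population lies in $H$, and the first gives positive mass to $A$. Decidability forces $A\in H$. ∎

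### C.2 Proof of Theorem 4.3

By (B.2), $u_y$ has degree at most $K$, and each of its terms contains $A(y)$ once. Hence

$$
Z(y)=\sum_{t\le T}a_t\,1\{y_t\le y\}
$$

for bounded statistics $a_t$ that do not depend on $y$. Theorem 4.1 gives $\mathbb EZ(y)=F_\infty^\omega(y)\,\mathbb E\omega$.

The class $\{Z(y):y\le\infty\}$ is uniformly bounded and is contained in a finite sum of VC-subgraph classes. Its covering numbers are therefore polynomial, uniformly over distributions. By Theorem 2.8.3 of van der Vaart and Wellner (1996), a suitably measurable bounded class with this property is Donsker and pre-Gaussian uniformly over all distributions. Measurability follows here from right continuity in $y$.

This uniformity covers the empirical distribution. The bootstrap empirical process is thus approximated by the Gaussian process with the sample covariance. The sample covariance converges uniformly in its arguments and in the population. With uniform pre-Gaussianity, this gives convergence of the Gaussian laws in the bounded Lipschitz metric; see Giné and Zinn (1991).

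Finally,

$$
\widehat F(y)-F^\omega_\infty(y)=\frac{\bar Z(y)-F^\omega_\infty(y)\bar Z(\infty)}{\bar Z(\infty)},
\qquad
\widehat F^*(y)-\widehat F(y)=\frac{\bar Z^*(y)-\widehat F(y)\bar Z^*(\infty)}{\bar Z^*(\infty)}.
$$

The first numerator is centered, and the second is centered given the data. Both denominators converge to $\mathbb E\omega\ge\epsilon$, uniformly over populations. Both claims follow by Slutsky's lemma. ∎

## Appendix D. Proofs of Theorems 4.4 and 4.5

### D.1 Proof of Theorem 4.4(i)

We adapt the construction of Formanek (1972). Let $B_j=D_jP$ for diagonal matrices $D_1,\dots,D_K$. For a polynomial $p=\sum_ap_at_1^{a_1}\cdots t_K^{a_K}$, define

$$
G_p=\sum_ap_a\,P^{a_1}B_1P^{a_2}B_2\cdots P^{a_K}B_K .
$$

Take

$$
g(t)=\prod_{j<l}(t_j-t_l)\prod_{j\ge2}(1-t_j).
$$

Suppose that $P$ has distinct eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_K$, with spectral projections $\Pi_k$. Then

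$$
G_p=\sum_{k_1,\dots,k_K}p(\lambda_{k_1},\dots,\lambda_{k_K})\,\Pi_{k_1}B_1\cdots\Pi_{k_K}B_K.\tag{D.1}
$$

For $p=g$, the only nonzero terms are permutations $(k_1,\dots,k_K)$ with $k_1=1$. Since $\Pi_1=\mathbf 1\pi'$ and the $q_l$ of (B.2) are symmetric,

$$
G_g\mathbf 1=\zeta\mathbf 1,\qquad G_{gq_l}=q_l(\lambda)\,G_g,
$$

where $\zeta=e_1'G_g\mathbf 1$. Both identities are polynomial in $P$, so they extend to all stochastic matrices. For positive $P$, (B.1) and (B.2) now give

$$
G_g\sum_{l=0}^{K-1}G_{gq_l}P^lA(y)\mathbf 1=G_g^2\operatorname{adj}(I-P)A(y)\mathbf 1=\zeta^2\tau F_\infty(y)\,\mathbf 1.\tag{D.2}
$$

Set $D_j=D(c_j)$, so that $B_j=A(c_j)$. Each product on the left of (D.2) has at most

$$
2(\deg g+K)+K=K^2+4K-2
$$

factors. By (A.1), the quantity $\zeta^2\tau F_\infty(y)$ is the conditional mean of a bounded statistic of that many periods. Integrating over $c$ shows that these periods identify $F_\infty^\omega$ for

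$$
\omega=\tau\int\zeta^2\,d\Lambda^K(c).
$$

It remains to check admissibility. The scalar $\zeta$ is multilinear in $D_1,\dots,D_K$. If the $F_k$ are linearly independent, the matrices $D(c)$ span all diagonal matrices. By right continuity, $\omega>0$ whenever $P$ is positive and this multilinear form is nonzero. It therefore suffices to show that its value at $D_j=E_j$ is a nonzero polynomial in $P$.

The polynomial $g$ is alternating in $t_2,\dots,t_K$. By (D.1), the value in question is

$$
g(\lambda_1,\dots,\lambda_K)\;\pi_1\,\det\big[\lambda_k(\Pi_k)_{j,j+1}\big]_{1\le j<K,\ 2\le k\le K}.
$$

Take the upper bidiagonal stochastic matrix with distinct diagonal entries $r_1,\dots,r_{K-1}\in(0,1)$ and $r_K=1$. For every polynomial $\phi$,

$$
\phi(P)_{j,j+1}=(1-r_j)\,\frac{\phi(r_j)-\phi(r_{j+1})}{r_j-r_{j+1}} .
$$

With the ordering $\lambda_{k+1}=r_k$, the matrix in the determinant is triangular with a nonzero diagonal. The determinant remains nonzero at nearby positive stochastic matrices. At those matrices $\pi_1>0$ and $g(\lambda)\ne0$. ∎

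### D.2 Proof of Theorem 4.4(ii) and (iii)

Let the $F_k$ be point masses at $K$ fixed distinct points, and let $s_1=1$. The state is then observed, and a type is a positive stochastic matrix $P$. Use the entries $P_{jk}$ with $k\ne1$ as coordinates. Let $\mathcal V$ be the linear span of the probabilities of paths with $T$ observations. Its elements are polynomials of degree at most $T-1$, and it contains the constants. Suppose that $T$ periods identify $F^\omega_\infty$ for an admissible $\omega$.

*Step 1: $\omega$ and every $\omega\pi_k$ belong to $\mathcal V$.* Let $\sigma=\sigma_+-\sigma_-$ be a finitely supported signed measure that annihilates $\mathcal V$. Choose $P^0$ with $\omega(P^0)>0$, and let $\pi^0$ be its stationary vector.

For every $x>0$, the populations proportional to $\sigma_\pm+x\delta_{P^0}$ have the same outcome distribution. Their weighted means of $\pi$ must then agree. Cross-multiplying and comparing the coefficients of $x$ gives

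$$
\int\omega\pi\,d\sigma=\pi^0\int\omega\,d\sigma .
$$

Admissibility allows two choices of $P^0$ with different $\pi^0$, so both integrals vanish. Since $\mathcal V$ is finite dimensional, a function annihilated by every such $\sigma$ lies in $\mathcal V$. From now on we regard $\omega$ as a nonzero polynomial.

*Step 2: $\tau$ divides $\omega$.* Let $\tau_k=\tau\pi_k$. This is the principal minor of $I-P$ that omits state $k$. The identity $\tau\cdot(\omega\pi_k)=\tau_k\omega$ shows that $\tau$ divides $\tau_k\omega$ for every $k$.

The polynomial $\tau_k$ involves no coordinate from row $k$. Hence $\tau_1,\dots,\tau_K$ have no nonconstant common factor. By unique factorization, $\omega=\tau p$ for a nonzero polynomial $p$.

In the off-diagonal entries of $P$, the polynomial $\tau$ is homogeneous of degree $K-1$. An affine change of coordinates preserves degree, so $\deg\tau=K-1\geq1$. In particular $\omega$ cannot be constant. This proves (iii).

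*Step 3: $\deg p\ge K-1$.* Fix $k\ne1$, and consider the coordinate subspace

$$
\mathcal S_k=\{P_{jk}=0\text{ for all }j\ne k\}.
$$

On $\mathcal S_k$, every path that enters state $k$ has probability zero. So no element of $\mathcal V$ depends on row $k$ there.

When row $k$ equals $e_k'$, both $\mathbf 1$ and $e_k$ lie in the kernel of $I-P$. Then $\tau=0$ and $\omega=0$. It follows that $\omega$ vanishes on all of $\mathcal S_k$.

On the other hand, $\tau=1$ at $P=\mathbf 1e_1'\in\mathcal S_k$. Thus $p$ vanishes on $\mathcal S_k$. Every monomial of $p$ therefore contains a coordinate from column $k$, for each of the $K-1$ values $k\ne1$.

We conclude that $T-1\ge\deg\omega\ge2K-2$, which proves (ii). ∎

### D.3 Proof of Theorem 4.5

The model is time-homogeneous, and Theorem 4.1 holds for every initial state. Given $\mathcal F_t$ at the start of block $j$, the statistics $Z_{0j}$ and $Z_{1j}$ therefore have means $\omega$ and $\omega f$. Iterating expectations,

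$$
\mathbb E\Big[\prod_{l\le b}(1-\gamma Z_{0l})\,\Big|\,\mathcal F_1\Big]=(1-\gamma\omega)^b,
\qquad
\mathbb E[S_\gamma\mid\mathcal F_1]=f\,\{1-(1-\gamma\omega)^b\}.
$$

Take $\gamma=1$. Since $0<\omega\le1$ and $0\le f\le1$, part (i) follows by dominated convergence.

In part (ii), the absolute bias is at most $(1-\gamma^2)^b$. Each factor $1-\gamma Z_{0l}$ has conditional second moment at most $1-2\gamma\omega+\gamma^2\le1-\gamma^2$. Hence

$$
(\mathbb ES_\gamma^2)^{1/2}\le\gamma\sum_{j\ge0}(1-\gamma^2)^{j/2}\le\frac2\gamma .
$$

Independence across units completes the proof. ∎
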